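# Discreet Admissions: Optional Evidence That Reveals Only the Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A college under social pressure would like to use information about applicants without seeing it. This paper shows that optional submission makes that possible when evidence comes in many pieces. An applicant holds labeled, finitely graded items and chooses which to show. Grades are i.i.d. given her type, with probabilities bounded away from zero. Any continuous map from types to admission probabilities can be uniformly approximated by a finite list of acceptable submissions such that, if applicants break ties at random, a submission reveals nothing about type beyond the decision. With infinitely many items and type-dependent tie-breaking, a nonzero rule can be implemented exactly with this secrecy if and only if it is continuous and strictly positive. Given enough items, a college therefore approaches the value of unrestricted information design without a mediator. For a cutoff on $n$ pass/fail items, the secrecy asymptotically costs no accuracy.

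## 1. Introduction

The debate over test-optional admissions is usually framed as a debate over how much a college should know. Dessein, Frankel, and Kartik (2023), henceforth DFK, explain why a college may want to know less. Society judges admission decisions in light of what the college has seen, and an unseen score cannot be held against it. But a college that admits students without seeing scores admits some it does not want. DFK's analysis is built around this tradeoff between better selection and less disagreement.

Is the tradeoff inherent in hard evidence? It would seem so. Evidence screens applicants because some types are likelier than others to have it, and that same fact should let an observer draw distinctions among those admitted. A trusted third party could inspect the evidence and announce only a verdict. A college that publishes its policy and reads its own applications appears to have no such option.

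This paper shows that it does. Suppose an applicant's record consists of many labeled items, such as questions, exams, or course results, that she can submit separately. Grades take finitely many values and are i.i.d. given her possibly multidimensional type. Every grade has probability bounded away from zero, so no submission rules out any type. The college publishes a list of acceptable submissions. Call the list *discreet* if the submission, which is public, is independent of the applicant's type conditional on the decision.

The main results, in Section 4, say that discretion places almost no restriction on whom the college admits. Every continuous admission rule can be uniformly approximated by a finite list that is exactly discreet when applicants choose at random among their acceptable submissions (Proposition 1). If records are infinite and tie-breaking may depend on type, the nonzero rules of discreet lists are precisely the continuous, strictly positive ones (Proposition 2). No monotonicity or convexity is needed. It follows that, for a sender with type-independent preferences, every experiment with finitely many signals and continuous, positive signal probabilities is what some equilibrium of the disclosure game transmits (Corollary 1).

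The idea is to impose a great many requirements, each of them very easy. Any applicant can meet nearly every requirement in many ways, so she can make the evidence she shows look like anyone else's. What distinguishes types is the small chance that a requirement cannot be met at all. These small chances add up, and they can be made to add up to any desired function of type. Screening is thus done by the rare requirement that an applicant fails, and the rest of the record provides camouflage.

Section 5 returns to social pressure. With enough items, the college approaches its payoff from unrestricted information design. At that optimum, however intense the pressure, either the college admits its favorite class or society does no better than by deciding with no information (Proposition 3). With pass/fail items and conflicting interior admission bars, mandatory testing stays bounded away from this payoff, even if it is sequential and can stop early (Proposition 4).

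The general construction needs very long records. Cutoff rules on pass/fail items do not. A discreet list can asymptotically match the cutoff on the total score from $n$ items, using those same items, whenever the number an applicant may show grows faster than $\sqrt n$. That growth is necessary even without discretion (Proposition 5).

**Related literature.** In Grossman (1981) and Milgrom (1981), a sender can certify any true statement about her type. With such rich evidence, Ali, Kleiner, and Zhang (2024) obtain an approximate equivalence between disclosure and information design (Kamenica and Gentzkow, 2011) when the sender never gains from full revelation; see also Titova and Zhang (2025). Arieli and Stewart (2025) and Dai, Fudenberg, and Pei (2026) let the sender design the experiments she selectively reports. Whitmeyer and Zhang (2026) characterize what a mediator who garbles evidence can achieve. Here there is no mediator, nobody designs the data, and no nontrivial statement about type can be proved.

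Selective reporting of raw observations is studied by Fishman and Hagerty (1990), Di Tillio, Ottaviani, and Sørensen (2021), and Gao (2022). The lists below are deterministic persuasion rules in the sense of Glazer and Rubinstein (2006). Closest in spirit are Antić and Chakraborty (2024), who use matchings to characterize when a sender can select facts so as to obtain his ideal decisions, and Antić, Chakraborty, and Harbaugh (2025), in which a committee reaches its preferred decision while an outsider listens. The question here is which information structures raw evidence can generate, whatever the prior and the receiver's payoffs. To my knowledge the answer is new.

Discretion is a Bayesian analogue of zero knowledge (Goldwasser, Micali, and Rackoff, 1989). In the hidden-bits model of Feige, Lapidot, and Shamir (1999), a prover also reveals selected coordinates of a random string. There the string's distribution is known; here it is the secret. Proposition 2 parallels the characterization of Bernoulli factories by Keane and O'Brien (1994), and I borrow that literature's use of Bernstein polynomials and successive corrections (see also Nacu and Peres, 2005). A factory, however, reads its coins and thereby learns about their bias.

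The first example below uses the "tribes" function of Ben-Or and Linial (1985). That order $\sqrt n$ coordinates can approximately certify a majority is due to O'Donnell and Wimmer (2007); see also Chaidos et al. (2024). Proposition 5 adds exact discretion. Its proof uses hashing as in Goldwasser and Sipser (1986), arranged like the codeword search problem of Yamakawa and Zhandry (2022).

## 2. An Illustrative Example

A student's ability $t$ is uniform on $[0.1,0.9]$. Admitting her is worth $t-0.4$ to the college and $t-0.6$ to society. When society would have decided differently on the available information, the college pays society's expected gain from doing so.

Without pressure, the college would admit all $t>0.4$ and earn $0.156$. If $t$ is a single mandatory score, it compromises on the cutoff $0.5$ and earns $0.144$. Making that score optional does not help. By DFK's Proposition 2, the only alternative worth considering is to admit everyone unseen, which earns $0$.

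**Tracks.** Suppose instead that the student has attempted many items, passing each independently with probability $t$. The college groups items into $M$ disjoint tracks of $k$ items. It admits anyone who shows one track on which she passed everything. The admission probability is
$$1-(1-t^k)^M .$$
With $M\approx 0.4^{-k}$ and $k$ large, this approaches the cutoff at $0.4$.

A student with several perfect tracks shows one at random. By symmetry, an admitted student is then equally likely to show each track, whatever her ability. Society learns only that she qualified. In the limit it expects ability $0.65$ of those admitted and $0.25$ of those rejected, and it agrees with both decisions. The college approaches its first best, and would do so at any intensity of pressure. Already $k=5$ and $M=64$ yield about $0.151$.

**A harder task.** Now suppose the college wants the students with $t<0.3$ or $t>0.7$, without anyone learning which kind a student is. Accepting all-pass and all-fail tracks would give this away. The two extremes must submit the same evidence, and the types between them must be unable to.

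Take $N\approx 0.21^{-r}$ blocks of $2r$ items, with $N$ even. In each block, one pattern is forbidden: $r$ fails followed by $r$ passes. The student must show one item in every block that departs from the pattern. Exactly half of the items shown must be passes.

A block has the forbidden pattern with probability $[t(1-t)]^r$. For large $r$, a student therefore avoids it in all blocks with probability near one if $t(1-t)<0.21$, and near zero if $t(1-t)>0.21$. This is the desired rule. The quota of passes is almost never an obstacle, because nearly every block departs from the pattern in both directions. And all acceptable submissions are again alike by symmetry.

Every admitted student thus displays a pass rate of one half. The students who cannot produce such a submission are those whose true pass rate is near one half.

## 3. A Model of Admissions with Itemized Evidence

### 3.1. Model Primitives

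As in DFK, the problem separates across publicly observable characteristics, so I hold those fixed.

**Types and records.** There is a finite set $\Sigma$ of at least two grades. The student's *type* $\theta$ lies in a compact set $\Theta\subset\Delta(\Sigma)$, with $\theta_a\ge\varepsilon>0$ for all $a\in\Sigma$ and $\theta\in\Theta$. Her *record* $y=(y_1,y_2,\dots)$ consists of independent draws from $\theta$. She privately knows both. Write $P_\theta$ for probability given $\theta$.

A *file* is a finite set of items together with a grade for each. It is *available* if it agrees with the record. The student publicly submits one available file, possibly the empty one.

**Admissions policies.** The college publishes a *list* $\mathcal L$ of files and admits the student if and only if she submits a listed file. She *meets* the list if some listed file is available. She wants to be admitted, so I consider strategies that submit a listed file if she meets the list and the empty file otherwise. The resulting *admission rule* is
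$$\alpha_{\mathcal L}(\theta):=P_\theta(\text{the student meets }\mathcal L).$$

**Discretion.** A list is *discreet* if there is such a strategy, measurable in type and record, and a distribution $Q$ on $\mathcal L$ with
$$P_\theta(\text{the student submits } f)=\alpha_{\mathcal L}(\theta)\,Q(f)\qquad\text{for all }\theta\in\Theta,\ f\in\mathcal L. \tag{1}$$
The empty list counts as discreet. Under (1), for every prior, the posterior on $\theta$ given the file equals the posterior given the decision alone.

### 3.2. Discussion of the Model

**Tie-breaking.** A student with several listed files could use her choice among them to announce her type, although this would not improve her chance of admission. Discretion therefore depends on how she chooses. For the following lists, natural behavior suffices.

A list is *symmetric* if it mentions only items $1,\dots,n$, for some $n$, and any listed file can be carried to any other by a permutation of these items that maps the list onto itself.

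**Lemma 1.** *If a list is symmetric and the student chooses uniformly among her available listed files, then (1) holds with $Q$ uniform.*

The same proof applies if items carry small, positive, i.i.d., atomless submission costs that are private and independent of type and record, and the student chooses her cheapest available listed file. Her choice is then almost surely strictly optimal.

**What is hidden.** A file does reveal the grades it contains. Discretion concerns the type, on which payoffs will depend. Lemma 1 uses only exchangeability of the $n$ grades, so given the decision, a symmetric list also reveals nothing about the total score on those items.

## 4. Discreet Admissions

### 4.1. Finite Lists

**Proposition 1.** *For every continuous $\alpha:\Theta\to[0,1]$ and every $\eta>0$, there is a symmetric, hence discreet, list $\mathcal L$ with*
$$\sup_{\theta\in\Theta}|\alpha_{\mathcal L}(\theta)-\alpha(\theta)|<\eta .$$

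Only the admission rule is approximate. Discretion is exact.

The construction extends the second example. For a vector $\kappa$ of grade counts summing to $r$, write $\theta^\kappa:=\prod_a\theta_a^{\kappa_a}$. This is the probability that a block of $r$ items spells one particular pattern with those counts. Forbid such a pattern in each of $N_\kappa$ blocks. The probability of avoiding every forbidden pattern is
$$\prod_\kappa(1-\theta^\kappa)^{N_\kappa}\approx\exp\Big(-\sum_\kappa N_\kappa\theta^\kappa\Big).$$
The integers $N_\kappa$ can be chosen to make the sum nearly a Bernstein polynomial of $-\log\alpha$. The student shows one departure from the pattern in each block. Quotas on the kinds of departure make the list symmetric, and they exclude almost nobody.

This construction uses exponentially many items in $r$. But the cost of separating two given disjoint closed sets of types is paid only once. Take a symmetric list that is met with probability at least $2/3$ on one set and at most $1/3$ on the other. Make $2m+1$ copies on disjoint items, and ask for listed files from exactly $m+1$ of them. The new list is symmetric, and by Hoeffding's inequality it errs on either set with probability at most $e^{-m/9}$.

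### 4.2. Exact Implementation

Allowing infinite lists gives a complete characterization. Each student still submits finitely many items.

**Proposition 2.** *A function $\alpha:\Theta\to[0,1]$ is the admission rule of a discreet list if and only if either $\alpha\equiv0$, or $\alpha$ is continuous and strictly positive.*

For sufficiency, one would like to approximate $\alpha$ from below and then add further routes to admission that correct the error. The difficulty is that using a particular route is informative. The proof first writes $\alpha$ as a product of rules close to one. For such a rule, most students who are able to use a corrective route do not need it. They volunteer to use it at rates that make the route taken independent of type.

### 4.3. Experiments without Commitment

The same logic applies beyond admissions. Fix any prior on $\Theta$ and consider the *disclosure game* in which a receiver sees the file and then chooses from a finite set of actions. His payoff is continuous in $\theta$. The student's payoff depends only on the action.

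**Corollary 1.** *Let $\sigma$ be an experiment with finitely many signals, each with a probability that is continuous and strictly positive on $\Theta$. The disclosure game has a perfect Bayesian equilibrium in which the submitted file is Blackwell equivalent to $\sigma$ as a signal about $\theta$.*

The student reports the best signal for which she meets a list. She has no wish to report a worse one and lacks the evidence for a better one. The randomness of her record thus does the work that commitment does in Bayesian persuasion. The corollary asserts existence only, and the game has many other equilibria.

## 5. Further Results

### 5.1. The Limits of Social Pressure

Let types have prior $F$. Admission yields continuous utilities $u^c(\theta)$ to the college and $u^s(\theta)$ to society, and rejection yields zero. Following DFK, if society's posterior expectation of $u^s$ is $s$, the college pays $\delta s^+$ for rejecting and $\delta(-s)^+$ for admitting. Here $\delta>0$ and $s^+:=\max\{s,0\}$.

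Let $V$ be the supremum of the college's payoff when it can choose any public experiment about $\theta$ and any acceptance policy based on its signal. For a measurable rule $\alpha:\Theta\to[0,1]$, define
$$C(\alpha):=\int\alpha u^c\,dF,\qquad S(\alpha):=\int\alpha u^s\,dF,\qquad \bar u:=\int u^s\,dF .$$
If society learns only the decision, the college's payoff is
$$W(\alpha):=C(\alpha)-\delta\big[(-S(\alpha))^++(\bar u-S(\alpha))^+\big].$$

**Proposition 3.**

1. *$V=\max_\alpha W(\alpha)$. This is the supremum of the college's payoffs from symmetric lists under uniform tie-breaking. It is also the supremum of its equilibrium payoffs when it cannot commit.*
2. *There is $\lambda\in[0,2\delta]$ such that every maximizer of $W$ almost surely admits when $u^c+\lambda u^s>0$ and rejects when $u^c+\lambda u^s<0$.*
3. *Every maximizer $\alpha$ of $W$ either maximizes $C$ or satisfies $S(\alpha)\le\max\{\bar u,0\}$.*

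Part 3 is a ceiling on what pressure can accomplish. Society's payoff is $S(\alpha)$, and it would get $\max\{\bar u,0\}$ by deciding with no information. When types are public, society approaches its first best as $\delta\to\infty$. At the college's optimum here, pressure can at most bring society up to its uninformed payoff. If society already gets that much from the college's favorite class, the college admits that class.

### 5.2. Why Optional, and Why Many Items?

Could the college do as well by requiring a few items, or by reading items until it has seen enough? A *mandatory procedure* inspects items one at a time, possibly adaptively and at random, and stops almost surely. Everything inspected is public.

Consider the *pass/fail model*. Here $\Sigma=\{0,1\}$, and the type is the pass probability $t$, which has a positive density on a compact interval $\Theta\subset(0,1)$. Let $u^c=t-t^c$ and $u^s=t-t^s$, with distinct bars $t^c,t^s$ in the interior of $\Theta$. DFK's ex-post bar is $t^*:=(t^c+\delta t^s)/(1+\delta)$. The cutoffs at which society agrees with both pooled decisions form an interval containing $t^s$:
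$$I:=\Big\{b\in\Theta:\int_{t>b}u^s\,dF\ge\max\{\bar u,0\}\Big\}.$$
Let $t^\circ$ be the point of $I$ nearest to $t^c$.

**Proposition 4.** *In the pass/fail model:*

1. *Up to null sets, the unique maximizer of $W$ admits the types above $\operatorname{median}\{t^c,t^\circ,t^*\}$.*
2. *The supremum of the college's payoffs over all mandatory procedures is strictly below $V$.*
3. *If $t^c<t^s$, the college's payoff under DFK's test-optional regime, with $t$ as a single score and flexible imputation, is strictly below $V$.*

When $t^c>t^s$, a single optional score attains $V$, because only the rejected students need to be pooled. Itemized evidence matters when the college favors a group more than society does, since it allows the college to pool the students it *admits* while still selecting among applicants. Such a college strictly prefers sufficiently many noisy items to one perfectly accurate score.

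### 5.3. How Much Evidence Is Needed?

Remain in the pass/fail model, and suppose there are only $n$ items. Fix $b$ in the interior of $\Theta$. Someone who saw all the items could apply a cutoff to the total score, admitting with probability
$$\beta_n(t):=P_t(y_1+\dots+y_n\ge bn).$$
By the Neyman–Pearson lemma, this test is uniformly most powerful at its size. Its admission probability rises from near zero to near one over a range of types of order $1/\sqrt n$.

**Proposition 5.** *Suppose files may contain at most $k_n$ of the first $n$ items.*

1. *If $k_n/\sqrt n\to\infty$, there are symmetric lists $\mathcal L_n$ with $\sup_{t\in\Theta}|\alpha_{\mathcal L_n}(t)-\beta_n(t)|\to0$.*
2. *If any lists, discreet or not, achieve this convergence, then $k_n/\sqrt n\to\infty$.*

The college can thus select, asymptotically, as accurately as if it knew the total score, while learning nothing about that score beyond the decision. The construction uses overlapping tracks, indexed by the solutions to a system of linear equations. The overlap provides accuracy, and linearity provides symmetry.

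## 6. Conclusion

With sufficiently many conditionally i.i.d. items, the tradeoff between using evidence and exposing it disappears. The argument needs no secret policy, naive audience, or intermediary. An auditor who reads the list and every file still learns no more about any student's type than the decision conveys.

This bears on DFK's closing question of why test scores are singled out. A composite score cannot be shown in part, so it cannot support an admission without also revealing the margin. In the model, a regulator who wants pressure to be effective has reason to require that evidence be reported in indivisible bundles.

These are results about what is possible, and I do not claim that colleges publish such lists. The lists can be very long, and finding a listed file in Proposition 5 may be computationally hard. The record length needed for general multidimensional rules remains open, as does the case of items that are correlated given type.

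# Appendix

## A. Proofs

### A.1. Proof for Section 3

**Proof of Lemma 1.** Let the permutation $\pi$ preserve $\mathcal L$ and carry $f$ to $f'$. It maps the listed files available at $y$ bijectively onto those available at the permuted record $\pi y$. So $f$ is chosen at $y$ with the same probability as $f'$ is chosen at $\pi y$. Since $y$ and $\pi y$ have the same distribution, $f$ and $f'$ are submitted with equal probability. These probabilities sum over $\mathcal L$ to $\alpha_{\mathcal L}(\theta)$. ∎

### A.2. Proofs for Section 4

**Proof of Proposition 1.** After an arbitrarily small perturbation, we may assume $0<\alpha<1$. By Tietze's theorem, extend $\varphi:=-\log\alpha$ to a continuous, strictly positive function on $\Delta(\Sigma)$. Let $D:=|\Sigma|(|\Sigma|-1)$ be the number of ordered pairs of distinct grades.

*The list.* For a large integer $r$, let $K_r$ be the set of integer vectors $\kappa=(\kappa_a)_{a\in\Sigma}$ with $\sum_a\kappa_a=r$ and $\kappa_a\ge\varepsilon r/2$ for all $a$. Note that $|K_r|\le(r+1)^{|\Sigma|}$. With $\binom r\kappa$ the multinomial coefficient, set
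$$N_\kappa:=D\left\lceil \frac1D\binom r\kappa\varphi(\kappa/r)\right\rceil .$$
For each $\kappa\in K_r$, form $N_\kappa$ *blocks of class $\kappa$*. Each block has $r$ items, and all blocks are disjoint. In a block of class $\kappa$, give every item a *mark* in $\Sigma$, with $\kappa_a$ items marked $a$. An item with mark $a$ and grade $a'\ne a$ is a *departure of kind $(a,a')$*.

A file is listed if and only if:

- it consists of exactly one departure from every block; and
- within each class $\kappa$, each of the $D$ kinds appears exactly $N_\kappa/D$ times.

*Symmetry.* Take listed files $f$ and $f'$. By the quotas, there is a permutation of the blocks within each class that sends a block where $f$ shows a given kind to a block where $f'$ shows that kind. Map each block onto its image by a mark-preserving bijection that sends the item shown in $f$ to the item shown in $f'$. The resulting permutation of items carries $f$ to $f'$. It preserves the partition into blocks, the classes, and the marks, and hence the list.

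*Avoiding the forbidden patterns.* Let $E$ be the event that every block contains a departure. Then
$$P_\theta(E)=\prod_{\kappa\in K_r}(1-\theta^\kappa)^{N_\kappa}.$$
Let $\hat\theta$ be the empirical distribution of $r$ draws from $\theta$. Because $\theta^\kappa\le(1-\varepsilon)^r$,
$$\Big|\sum_{\kappa\in K_r}N_\kappa\theta^\kappa-\mathbb E_\theta\big[\varphi(\hat\theta)\mathbf 1\{r\hat\theta\in K_r\}\big]\Big|\le D|K_r|(1-\varepsilon)^r\to0 .$$
We have $\mathbb E_\theta\|\hat\theta-\theta\|_2^2\le1/r$, and $r\hat\theta\in K_r$ whenever $\|\hat\theta-\theta\|_2\le\varepsilon/2$. As $\varphi$ is bounded and uniformly continuous, Chebyshev's inequality shows that the expectation converges to $\varphi(\theta)$ uniformly on $\Theta$. Moreover, $-\log(1-\theta^\kappa)/\theta^\kappa\to1$ uniformly in $\theta$ and $\kappa$. Hence $P_\theta(E)\to e^{-\varphi(\theta)}=\alpha(\theta)$ uniformly.

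*Meeting the quotas.* Call a block *rigid* if some kind of departure is absent from it. A block of class $\kappa$ lacks kind $(a,a')$ with probability $(1-\theta_{a'})^{\kappa_a}$. It is therefore rigid with probability at most $\rho_r:=D(1-\varepsilon)^{\varepsilon r/2}$. Let $B$ be the event that some class $\kappa$ has more than $N_\kappa/D$ rigid blocks. Markov's inequality and a union bound give $P_\theta(B)\le|K_r|D\rho_r\to0$.

On $E\setminus B$ the student meets the list. She first picks any departure in each rigid block, which cannot exceed any quota. Every other block contains all kinds, so she can use those blocks to fill the quotas exactly. Conversely, meeting the list implies $E$. Thus
$$P_\theta(E)-P_\theta(B)\le\alpha_{\mathcal L}(\theta)\le P_\theta(E),$$
and the claim follows for large $r$. ∎

**Proof of Proposition 2.** *Necessity.* The empty list has rule $0$. A nonempty list has a strictly positive rule, since every file is available with positive probability. Suppose it is discreet, and let $\mathcal L'\subset\mathcal L$ be finite. A student can submit a file in $\mathcal L'$ only if she meets $\mathcal L'$, so (1) gives
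$$\alpha_{\mathcal L}(\theta)Q(\mathcal L')\le\alpha_{\mathcal L'}(\theta)\le\alpha_{\mathcal L}(\theta).$$
There are countably many files, so $Q(\mathcal L')$ can be made arbitrarily close to one. Each $\alpha_{\mathcal L'}$ is a polynomial. Hence $\alpha_{\mathcal L}$ is a uniform limit of polynomials, and is continuous.

*Sufficiency.* Let $\alpha$ be continuous and strictly positive.

*Step 1: reduction to rules near one.* Take finitely many discreet lists, and place them and their strategies on disjoint infinite sets of items. List all unions of one file from each. A student who meets every component list chooses the components independently according to their strategies. The probabilities in (1) then multiply, so the new list is discreet and its rule is the product of the component rules.

It therefore suffices to implement $\beta:=\alpha^{1/N}$ for some integer $N$. By compactness, choose $N$ so that $h:=1-\beta\in[0,1/16]$ on $\Theta$. The argument $\theta$ is suppressed below.

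*Step 2: the list.* Put $e_j:=4^{-j}/8$. We choose symmetric lists $\mathcal L_1,\mathcal L_2,\dots$ on disjoint sets of items, with rules $p_j$, such that $h_j:=\prod_{i\le j}(1-p_i)$ satisfies
$$h+e_j\le h_j\le h+2e_j\qquad(j\ge1). \tag{2}$$
Start from $h_0=1$. At stage $j$ we have $h_{j-1}\ge h+4e_j$, so
$$1-\frac{h+\frac32e_j}{h_{j-1}}$$
is continuous and takes values in $(0,1)$. Proposition 1 supplies $p_j$ within $e_j/2$ of this function, which gives (2).

Since $0<p_j<1$, each $\mathcal L_j$ is nonempty and excludes the empty file. The lists are therefore disjoint. Their union $\mathcal L$ has rule $1-\lim_j h_j=\beta$.

*Step 3: the strategy.* By (2), $h_1\le1/8$, so $p_1\ge7/8$. For $j\ge2$, the probability that $\mathcal L_j$ is the first list met is $a_j:=h_{j-1}-h_j$. Again by (2),
$$2e_j\le a_j\le7e_j,\qquad p_j=a_j/h_{j-1}\ge16e_j .$$
Set $q_j:=8e_j$ for $j\ge2$. These numbers sum to $1/12$; put $q_1:=11/12$. Because $\beta\ge15/16$, the shortfall $g_j:=\beta q_j-a_j$ lies in $[0,q_j]$ for $j\ge2$. Define
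$$w_j:=\frac{g_j}{\big(p_1-\sum_{2\le i<j}g_i\big)\,p_j}\qquad(j\ge2).$$
The term in parentheses is at least $7/8-1/12>1/2$, so $w_j\in[0,1]$. Each $w_j$ is continuous in $\theta$.

A student who meets $\mathcal L$ but not $\mathcal L_1$ uses the first list she meets. A student who meets $\mathcal L_1$ scans $j=2,3,\dots$. On reaching a list $\mathcal L_j$ that she meets, she stops and uses it with probability $w_j$. If she never stops, she uses $\mathcal L_1$. In every case she chooses uniformly among the available files of the list she uses.

By induction and independence across lists, the probability of meeting $\mathcal L_1$ and reaching $j$ in the scan is $p_1-\sum_{2\le i<j}g_i$. The probability of meeting $\mathcal L_1$ and stopping at $j$ is then $g_j$. So for $j\ge2$, list $\mathcal L_j$ is used with probability $a_j+g_j=\beta q_j$. List $\mathcal L_1$ is used with the remaining probability of admission, $\beta q_1$.

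The choice of list depends on the items of $\mathcal L_j$ only through whether $\mathcal L_j$ is met. By Lemma 1, conditional on using $\mathcal L_j$, the file is uniform on $\mathcal L_j$. Thus (1) holds with $Q(f)=q_j/|\mathcal L_j|$ for $f\in\mathcal L_j$. ∎

**Proof of Corollary 1.** For each signal, fix a receiver best response to the posterior it induces. Number the signals $1,\dots,J$ so that the student weakly prefers the responses to higher signals, and let $\sigma_j(\theta)$ be their probabilities. For $j\ge2$, Proposition 2 provides discreet lists $\mathcal L_j$ on disjoint infinite sets of items, with distributions $Q_j$ and rules
$$\alpha_j:=\frac{\sigma_j}{\sigma_1+\dots+\sigma_j}\in(0,1).$$
None contains the empty file, so the lists are disjoint.

The student follows the discreet strategy of the highest list she meets, and submits the empty file if she meets none. She submits $f\in\mathcal L_j$ with probability
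$$\alpha_jQ_j(f)\prod_{i>j}(1-\alpha_i)=\sigma_jQ_j(f),$$
and the empty file with probability $\sigma_1$. So the file is Blackwell equivalent to $\sigma$.

After a file in $\mathcal L_j$, the receiver holds the posterior of signal $j$ and takes the corresponding action. After any other file, he does so for signal $1$. These beliefs obey Bayes' rule on path. Off path they are consistent with the evidence, because every type can hold every file. The student obtains her most preferred action among those her record can induce. ∎

### A.3. Proofs for Section 5

**Proof of Proposition 3.** *Part 1.* Fix an experiment and an acceptance policy. Let $A\in\{0,1\}$ be the decision, $s$ society's posterior expectation of $u^s$, and $\alpha(\theta):=P_\theta(A=1)$. Then $\mathbb E[As]=S(\alpha)$ and $\mathbb E[(1-A)s]=\bar u-S(\alpha)$. By Jensen's inequality,
$$\mathbb E[A(-s)^+]\ge(-S(\alpha))^+,\qquad \mathbb E[(1-A)s^+]\ge(\bar u-S(\alpha))^+ . \tag{3}$$
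So the payoff is at most $W(\alpha)$, with equality when the posterior depends only on the decision. The set of pairs $(C(\alpha),S(\alpha))$ is convex. It is also compact, since the set of rules is weak\* compact in $L^\infty(F)$. Hence $V=\max W$.

The function $W$ is continuous in $L^1(F)$, and continuous rules with values in $(0,1)$ are dense among all rules. Proposition 1 and Lemma 1 therefore show that symmetric lists approach $V$.

Without commitment, the college and society share the belief induced by the file. Since $s^+-(-s)^+=s$, the college's gain from admitting is the posterior expectation of $u^c+\delta u^s$, as in DFK. Apply Corollary 1 to a receiver with that utility and to the experiment $(1-\alpha,\alpha)$, where $\alpha$ is continuous with values in $(0,1)$. In the resulting equilibrium the college responds optimally to this experiment, so it earns at least $W(\alpha)$. No equilibrium yields more than $V$, because the file is itself an experiment.

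*Part 2.* Write
$$W(\alpha)=\min_{\lambda_0,\lambda_1\in[0,\delta]}\big\{C(\alpha)+(\lambda_0+\lambda_1)S(\alpha)-\lambda_0\bar u\big\}.$$
By the minimax theorem, there is a pair $(\lambda_0,\lambda_1)$ at which the maximum over $\alpha$ of the expression in braces is $V$. That expression is at least $W(\alpha)$, so every maximizer of $W$ maximizes it. Pointwise maximization gives the claim with $\lambda=\lambda_0+\lambda_1$.

*Part 3.* Suppose $S(\alpha)>\max\{\bar u,0\}$ and $C(\alpha')>C(\alpha)$ for some $\alpha'$. A small move from $\alpha$ toward $\alpha'$ keeps disagreement at zero and raises $C$. So $\alpha$ does not maximize $W$. ∎

**Proof of Proposition 4.** *Part 1.* By Proposition 3, every maximizer is a cutoff rule. Write $C(b),S(b),W(b)$ for the values at cutoff $b$. The functions $C$, $S$, and $C+\delta S$ are continuous and strictly single-peaked, at $t^c$, $t^s$, and $t^*$ respectively. At the endpoints of $\Theta$, $S$ equals $\bar u$ and $0$. Hence $S\ge\min\{\bar u,0\}$ throughout, and
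$$W(b)=C(b)-\delta\big(\max\{\bar u,0\}-S(b)\big)^+ .$$

If $t^c\in I$, then $t^\circ=t^c$ is the unique maximizer. Otherwise suppose $t^c<t^s$; the other case is symmetric. Then $t^\circ=\min I>t^c$. For $b>t^\circ$, we have $W(b)\le C(b)<C(t^\circ)=W(t^\circ)$. For $b\le t^\circ$, $W$ differs from $C+\delta S$ by a constant. So the unique maximizer is $\min\{t^\circ,t^*\}$, which is the stated median. In all cases the optimal cutoff is interior.

*Part 2.* First, full revelation yields strictly less than $V$. Under it the college uses the cutoff $t^*\ne t^s$. Either the admitted or the rejected then include positive masses on both sides of $t^s$, so one inequality in (3) is strict.

After $\kappa_1$ passes and $\kappa_0$ fails, any mandatory procedure produces the posterior
$$F_\kappa(dt)\propto t^{\kappa_1}(1-t)^{\kappa_0}F(dt).$$
Let $\mathcal K$ consist of these countably many posteriors and all point masses on $\Theta$. This set is weakly compact. Indeed, if $\kappa_0+\kappa_1\to\infty$, then along a subsequence the log-likelihood divided by $\kappa_0+\kappa_1$ converges uniformly to a strictly concave function. Since $F$ has full support, the posteriors converge to the point mass at that function's maximizer.

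The college's optimal payoff at a posterior $\mu$ is
$$\big(\mathbb E_\mu[u^c+\delta u^s]\big)^+-\delta\big(\mathbb E_\mu[u^s]\big)^+,$$
which is continuous in $\mu$. Its expectation therefore attains a maximum over the compact set of distributions on $\mathcal K$ that average to $F$. This maximum bounds the payoff of every mandatory procedure.

Suppose the maximum equals $V$. By (3) and part 1, the maximizing experiment, followed by optimal decisions, implements the optimal interior cutoff. Each $F_\kappa$ puts positive mass on both sides of that cutoff, so each must have probability zero. The experiment is then fully revealing, a contradiction.

*Part 3.* DFK's Proposition 2 states that when $t^c<t^s$, it is optimal under flexible imputation either to replicate test mandatory, with the same payoff, or to admit everyone with no score submitted. The first yields the full-revelation payoff, which was just shown to be below $V$. The second yields the value of $W$ at $\alpha\equiv1$, which is below $V$ by part 1. ∎

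**Proof of Proposition 5.** Let $G(z):=\Phi\big(z/\sqrt{b(1-b)}\big)$, where $\Phi$ is the standard normal distribution function. By the central limit theorem, $\beta_n(b+z/\sqrt n)\to G(z)$ for each $z$. Admission probabilities are defined for all $t\in[0,1]$; arguments outside that interval are truncated to it.

*Part 1: the list.* Let $q$ be the least power of two with $q\ge\max\{n/k_n,n^{2/5}\}$, and let $k:=\lfloor n/q\rfloor$. Then
$$q=o(\sqrt n),\qquad k\le k_n,\qquad k/\sqrt n\to\infty,\qquad kq/n\to1 .$$
Arrange $kq$ items in $k$ columns, and index the items in each column by $\mathbb F_2^{\log_2q}$. A vector $c\in\mathbb F_2^{k\log_2q}$ selects one item in each column. Let $f_c$ be the file showing a pass on each selected item. For large $n$, the integer
$$\ell:=\left\lceil\frac1{\log2}\Big(k\log(qb)-\frac{k(1-b)}{2qb}\Big)\right\rceil$$
is positive. For an $\ell\times k\log_2q$ matrix $H$ and a vector $v$ over $\mathbb F_2$, list the files $f_c$ with $Hc=v$.

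This list is symmetric. If $Hc=Hc'=v$, add $c'-c$ to the item indices, column by column. That permutation preserves the list and carries $f_c$ to $f_{c'}$.

*A random choice of list.* Draw $H$ and $v$ uniformly and independently. The events $\{Hc=v\}$ each have probability $2^{-\ell}$ and are pairwise independent. Fix a record with $n_j$ passes in column $j$. The number of available listed files has mean
$$Z:=2^{-\ell}\prod_{j=1}^kn_j$$
and variance at most $Z$. By the Markov and Chebyshev inequalities, the decision differs from $\mathbf 1\{Z>1\}$ with probability at most $\min\{Z,1/Z\}$.

*The distribution of $Z$.* Fix $z$, let $t=b+z/\sqrt n$, and put $X_j:=n_j/(qb)-1$. By Hoeffding's inequality and a union bound, $\max_j|X_j|=O(q^{-1/2}\log n)$ with probability tending to one. On that event, expanding $\log(1+X_j)$ gives
$$\log Z=\sum_jX_j-\frac12\sum_j\Big(X_j^2-\frac{1-b}{qb}\Big)+O\big(1+kq^{-3/2}\log^3n\big).$$
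The last term is $o(k/\sqrt n)$, because $q\ge n^{2/5}$ and $k/\sqrt n\to\infty$. The $X_j$ are independent, with
$$\mathbb E X_j^2=\frac{1-b}{qb}+O\Big(\frac1{q\sqrt n}+\frac1n\Big),\qquad \mathbb E X_j^4=O(q^{-2}).$$
So the second sum has mean $o(k/\sqrt n)$ and standard deviation $O(\sqrt k/q)=o(k/\sqrt n)$. The first sum is $k(\bar y-b)/b$, where $\bar y$ is the pass rate on the $kq$ items. Therefore
$$\frac{\sqrt n}{k}\log Z\ \Rightarrow\ N\Big(\frac zb,\frac{1-b}b\Big).$$
It follows that $P_t(Z>1)\to G(z)$. Since $k/\sqrt n\to\infty$, also $|\log Z|\to\infty$ in probability, and so $\mathbb E_t\min\{Z,1/Z\}\to0$.

*A deterministic choice of list.* Enumerate the rationals as $z_1,z_2,\dots$. By dominated convergence, the expectation over $(H,v)$ of
$$\sum_i2^{-i}\,P_{b+z_i/\sqrt n}\big(\text{decision}\ne\mathbf 1\{Z>1\}\big)$$
tends to zero. For each $n$, choose $(H,v)$ at which the sum is at most its expectation, and call the resulting list $\mathcal L_n$. Then $\alpha_{\mathcal L_n}(b+z/\sqrt n)\to G(z)$ at every rational $z$.

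Listed files contain only passes, so $\alpha_{\mathcal L_n}$ is nondecreasing. Nondecreasing $[0,1]$-valued functions that converge on a dense set to a continuous distribution function converge uniformly. The same applies to $\beta_n$, which proves part 1.

*Part 2.* Let $t<b$. Draw a record from type $b$, and turn each pass into a fail independently with probability $1-t/b$. The result is a record drawn from type $t$. An available file with at most $k_n$ items remains available with probability at least $(t/b)^{k_n}$. Hence
$$\alpha_{\mathcal L_n}(t)\ge(t/b)^{k_n}\,\alpha_{\mathcal L_n}(b).$$
Suppose $k_n\le K\sqrt n$ along a subsequence. Taking $t=b-z/\sqrt n$ and passing to the limit gives $G(-z)\ge\frac12e^{-Kz/b}$ for every $z>0$. This fails for large $z$, because $G$ has Gaussian tails. ∎
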